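# Conditional Kernel Stein Discrepancy Is Optimal Among Local Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein tests assess a non-normalized conditional model by evaluating it only near the observed responses. We determine how many observations any such *local* test needs. The result holds on every Polish metric response space, for every model and alternative that are specified up to a common bounded factor. Up to constants and a factor 5 in the radius, the answer is the reciprocal of the largest Dirichlet form of the root likelihood ratio over reversible Markov chains with local steps. The lower bound covers all tests, Stein or otherwise, that see the model on an entire ball around each response. The upper bound is attained by a conditional kernel Stein discrepancy test with one Metropolis proposal per observation. On finite spaces, locality therefore multiplies the worst-case sample size by the relaxation time of the fastest local chain, up to a logarithm, whereas unconditional models incur only an additive cost. On permutations of $m$ items, this factor has order $(m!)^2$ for the cyclic neighborhoods used in recent work and $m^3$ for adjacent transpositions. We also obtain the minimax rate of local testing when the departure depends smoothly on the covariate.

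## 1 INTRODUCTION

Kernel Stein discrepancies (KSDs; Chwialkowski et al., 2016; Liu et al., 2016) test goodness-of-fit (GoF) without a normalizing constant and without samples from the model. They achieve this by looking at the model only near the data: through the score on manifolds (Xu and Matsuda, 2021), and through ratios of neighboring probabilities on discrete sets (Yang et al., 2018).

This economy matters most for conditional models, where each covariate value has its own normalizing constant. Jitkrittum et al. (2020) developed a conditional Stein test on Euclidean spaces. Matteucci and Kalinke (2026) introduced the conditional kernel Stein discrepancy (CKSD), which lifts Stein feature maps on general domains, and proved that it vanishes exactly when the model is correct. Two questions remain. How much power is lost by looking at the model only locally? And could another Stein operator, or a test unrelated to Stein's method, lose less?

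The closest earlier results concern particular procedures. Wenliang and Kanagawa (2020) showed that score-based criteria can overlook mixing proportions. Koehler et al. (2023) related the efficiency of score matching to isoperimetry, and that of pseudolikelihood to the Glauber dynamics. Qin and Risteski (2024) turned fast diffusions into efficient losses, and Parry et al. (2012) characterized local proper scoring rules. Minimax results for KSD tests (Schrab et al., 2022; Hagrass et al., 2026) compare with tests that know the target completely. None of these works gives the sample complexity of the class of all local tests.

We answer both questions. Our contributions are the following.

- We characterize the sample complexity of local conditional testing for every model and alternative (Theorem 7). The constants do not depend on the dimension, the geometry, or the number of points in a ball.
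- We show that every local test is matched by a wild bootstrap CKSD test that evaluates one density ratio per observation and has finite-sample level (Corollary 8).
- We show that the loss multiplies the nonparametric testing rate (Theorem 10), and that it is specific to conditional models (Lemma 11).
- We evaluate the loss on the two domains of Matteucci and Kalinke (2026). On manifolds, their feature map yields an optimal test. On permutations, a change of neighborhoods reduces the loss from factorial to polynomial.

**Outline** Section 2 fixes notation. Section 3 contains the problem, the statistic, and the main results. Section 4 treats manifolds and discrete sets. Proofs are in Appendix A and external results in Appendix B.

## 2 BACKGROUND

### 2.1 Notation

**General** The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. The closed ball of radius $r$ around $y$ is $B(y,r)$.

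**Probability** For finite measures, $H^2(A,A')=\int(\sqrt{dA}-\sqrt{dA'})^2$. For probability measures, $\mathrm{TV}\le H$, and $H^2$ is subadditive over products.

**Models** Covariates lie in $\mathcal X$ and have law $P_X$. Responses lie in $\mathcal Y$, which carries a measure $\nu$. A *model* is a measurable $\tilde q:\mathcal X\times\mathcal Y\to(0,\infty)$ that is $\nu$-integrable in $y$ for each $x$. Its null hypothesis $H_0$ states that $Y$ given $X=x$ has density proportional to $\tilde q(x,\cdot)$.

### 2.2 Stein Features and Reversible Chains

A CKSD is built from Hilbert space-valued features $\Psi_i$, one per observation, that satisfy $\mathbb E[\Psi_i\mid X_i]=0$ under $H_0$. Its squared estimate is $\|n^{-1}\sum_i\Psi_i\|^2$. The wild bootstrap calibrates it by multiplying the $\Psi_i$ with independent uniform signs $W_i$.

Let $q$ be a normalized model with conditional laws $Q_x$. A *reversible chain* is a probability kernel $M_x(y,dy')$ for which
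$$\Gamma_M(dx,dy,dy')=P_X(dx)\,Q_x(dy)\,M_x(y,dy')$$
is symmetric in $(y,y')$. It has *step size* $r$ if $M_x(y,B(y,r))=1$ for all $(x,y)$. Define
$$\mathcal E_M(t)=\frac12\int\big(t(x,y)-t(x,y')\big)^2d\Gamma_M,\qquad \mathcal E_r(t)=\sup_{M\text{ of step size }r}\mathcal E_M(t).$$
If $q$ and $t$ do not depend on $x$, averaging $\Gamma_M$ over $x$ shows that the supremum can be restricted to chains that do not depend on $x$.

## 3 LOCAL CONDITIONAL GOODNESS-OF-FIT TESTING

### 3.1 Problem Statement

The following assumption holds throughout.

**Assumption 1.** $\mathcal X$ is Polish and $P_X$ is atomless. $\mathcal Y$ is a complete separable metric space and $\nu$ is a $\sigma$-finite Borel measure. The observations $(X_i,Y_i)_{i=1}^n$ are i.i.d.

**Definition 2 (Local test).** A test assigns to each model $\tilde q$ a rejection probability $\varphi_{\tilde q}:(\mathcal X\times\mathcal Y)^n\to[0,1]$, jointly measurable along measurably parametrized families of models. It is *$r$-local* if $\varphi_{\tilde q}$ and $\varphi_{\tilde q'}$ agree at $(x_i,y_i)_{i=1}^n$ whenever, for each $i$, the functions $\tilde q(x_i,\cdot)$ and $\tilde q'(x_i,\cdot)$ are proportional on $B(y_i,r)$.

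To measure power, fix a *reference pair* $(p,q)$ of normalized models and a number $\eta\in(0,1]$. For measurable $\xi:\mathcal X\times\mathcal Y\to[-\eta,\eta]$, let $p^\xi\propto pe^\xi$ and $q^\xi\propto qe^\xi$ be normalized in $y$.

**Definition 3 (Sample complexity).** A test *succeeds* if

1. for every model, it rejects with probability at most $0.05$ under $H_0$, and
2. for every $\xi$, it rejects the model $q^\xi$ with probability at least $0.95$ when the responses follow $p^\xi$.

We write $n_r(p,q)$ for the least $n$ at which some $r$-local test succeeds.

The relevant quantities are
$$f=\log(p/q),\qquad g=\sqrt{p/q},\qquad V=\mathbb E_X\operatorname{Var}_{Q_X}(g),\qquad I_r=\mathcal E_r(g).$$
Both $V$ and $I_r$ lie in $[0,1]$.

**Remark 4.**

(a) **Scope.** A local test may use any number of values or derivatives inside the balls, and may combine them across observations in any way. Both tests of Matteucci and Kalinke (2026) are local. Running $k$ steps of an $r$-local sampler from each response gives a $kr$-local test. Tests that compute normalizing constants or use global proposals are not covered.

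(b) **Role of $\xi$.** The test may know $P_X$, $p$ and $q$. It thus knows the direction of departure exactly, and it knows the model up to a bounded factor before evaluating it. Lower bounds in this setting also apply to tests that know less.

### 3.2 Proposed Statistic

Let $M$ be a reversible chain for $q$. Let $h:\mathcal X\times\mathcal Y^2\to\mathbb R^J$ be bounded, measurable and antisymmetric, meaning $h(x,y,y')=-h(x,y',y)$.

**Definition 5 (Metropolis CKSD test).** For each $i$, draw $Y_i'\sim M_{X_i}(Y_i,\cdot)$ and accept it with probability
$$\min\left\{1,\frac{\tilde q(X_i,Y_i')\,q(X_i,Y_i)}{\tilde q(X_i,Y_i)\,q(X_i,Y_i')}\right\}.$$
Set $\Psi_i=h(X_i,Y_i,Y_i')$ on acceptance and $\Psi_i=0$ otherwise. Reject if
$$\mathbb P_W\Big(\big\|\textstyle\sum_iW_i\Psi_i\big\|\ge\big\|\sum_i\Psi_i\big\|\Big)\le0.05.$$

The ingredients of this test are known. Stein operators from reversible chains appear in Hodgkinson et al. (2020), and exact tests from exchangeability go back to Besag and Clifford (1989). Writing $g'=g(x,y')$, we will use the function
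$$h_0=\frac{g^2-g'^2}{g^2+g'^2},$$
which is the optimal classifier of the orientation of a pair, as in conditional noise-contrastive estimation (Ceylan and Gutmann, 2018).

**Lemma 6 (Level and power).** Let $\Sigma=\mathbb E[\Psi_1\Psi_1^{\mathsf T}]$.

(a) The test has level $0.05$ for every model and every $n$.

(b) It rejects with probability at least $0.95$ if $n\|\mathbb E\Psi_1\|^2\ge C\sqrt J\,\|\Sigma\|_{\rm op}>0$.

(c) Suppose the model is $q^\xi$ and the responses follow $p^\xi$. Then there is a weight $\zeta$ with $e^{-2}\le 2\zeta/(g^2+g'^2)\le e^2$ such that
$$\mathbb E\Psi_1=\int h\,h_0\,\zeta\,d\Gamma_M,\qquad \Sigma=\int hh^{\mathsf T}\zeta\,d\Gamma_M.$$

Our main result is that no local test improves on this construction.

**Theorem 7 (Sample complexity of local testing).** For every reference pair, $r>0$ and $\eta\in(0,1]$,
$$\boxed{\ \frac{c\,\eta^2}{I_{5r}}\ \le\ n_r(p,q)\ \le\ \frac{C}{I_r}.\ }$$
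More precisely:

(i) For every $r$-local test, the infimum of the power over $\xi$ exceeds the supremum of the type I error by at most $C\sqrt{nI_{5r}}/\eta$.

(ii) For every reversible chain $M$, the Metropolis CKSD test with $h=h_0$ succeeds once $n\ge C/\mathcal E_M(g)$.

Choosing $M$ with $\mathcal E_M(g)\ge I_{5r}/2$ gives the following consequence.

**Corollary 8 (Optimality of CKSD).** If any $r$-local test succeeds with $n$ observations, then a Metropolis CKSD test of step size $5r$ succeeds with $Cn/\eta^2$ observations.

**Remark 9.**

(a) **Unrestricted tests.** Without locality, the sample complexity has order $1/V$. The upper bound is (ii) with $M_x(y,\cdot)=Q_x$. The lower bound holds because the joint laws under $p$ and $q$ satisfy $H^2\le2V$.

(b) **Idea of the lower bound.** We compare the alternative with a null whose model is close to $pe^\xi$. The two produce nearly the same responses, so the test must find the factor $p/q$ in the model itself. A random $\xi$ hides this factor. Independent noise at each point would not suffice, since it averages out over a large ball. We use transport duality to assign a scale to each point, and then use one noise variable per scale and rounded value of $f$. A typical ball meets at most eight variables per scale.

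(c) **Choice of chain.** Suppose $\nu$ is counting measure and each ball of radius $r$ has at most $K$ points. The ordinary Metropolis chain, which proposes each neighbor with probability $1/K$, satisfies $\mathcal E_M\ge\mathcal E_r/K$. This is because no reversible chain sends more mass than $\min\{q(x,y),q(x,y')\}$ from $y$ to $y'$.

### 3.3 Additional Guarantees

**Unknown Dependence on the Covariate** The covariate kernel of a CKSD searches for departures that vary with $x$. The next result shows that the cost of this search multiplies the cost of locality.

Let $P_X$ be uniform on $[0,1]^d$, let $q$ be independent of $x$, and let $t:\mathcal Y\to[-1,1]$ be measurable. Consider the alternatives with model $q^\xi$ and response density proportional to
$$q^\xi(x,y)\,e^{\theta(x)t(y)},\qquad |\xi|\le1,\quad\|\theta\|_{C^\beta}\le1,\quad\|\theta\|_{L^2}\ge\varepsilon,$$
where the Hölder norm includes the supremum norm. Let $N_r(\varepsilon)$ be the least sample size at which an $r$-local test has level $0.05$ for all models and power $0.95$ against all these alternatives.

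**Theorem 10 (Minimax rate).** Let $\beta\ge d/4$. With constants depending only on $(d,\beta)$, for all $\varepsilon\le c$,
$$\frac{c\,\varepsilon^{-2-d/(2\beta)}}{\mathcal E_{5r}(t)}\le N_r(\varepsilon)\le\frac{C\,\varepsilon^{-2-d/(2\beta)}}{\mathcal E_r(t)}.$$
The upper bound is attained by a Metropolis CKSD test with a piecewise polynomial covariate kernel and the response kernel $t(y)t(y')$.

This is the classical rate of specification testing (Guerre and Lavergne, 2002), with a Dirichlet form of $t$ in place of its variance. The upper bound holds for all $\beta>0$. We do not prove a matching lower bound for $\beta<d/4$.

**Unconditional Models** The hard models in Theorem 7 vary freely with the covariate, so evaluations at different observations cannot be pooled. When they can be pooled, locality has only an additive cost.

**Lemma 11.** Let $\mathcal Y$ be finite, with counting measure, and connected by steps of length at most $r$. Restrict $p$, $q$, $\xi$ and all null models to be independent of $x$. Then an $r$-local test succeeds with $C\big(1/V+\log|\mathcal Y|/\min_yp(y)\big)$ observations.

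## 4 EXAMPLE APPLICATIONS

In this section $\eta=1$ and $q$ does not depend on $x$.

### 4.1 Smooth Manifolds

Let $\mathcal Y$ be a compact connected Riemannian manifold without boundary, with volume measure $\nu$. Let $p\ne q$ be smooth and independent of $x$, with $|f|\le1$. Their Fisher divergence is $F=\int|\nabla f|^2p\,d\nu$.

A test on smooth models is *derivative-based* if it uses the model only through $y$-derivatives of $\log\tilde q$ at the observations, of any positive orders. Restrict both parts of Definition 3 to models that are smooth in $y$ and satisfy $|\nabla_y\log\tilde q|\le\Lambda$.

**Corollary 12.** For all sufficiently large $\Lambda$, the sample complexity of derivative-based tests has order $\Lambda^2/F$, with constants depending only on the manifold. It is attained using the Langevin–Stein feature $\operatorname{div}(\tilde q\nabla f)/\tilde q$.

The first-order feature map of Matteucci and Kalinke (2026) therefore suffices. Higher derivatives do not improve the order.

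### 4.2 Discrete Sets

Let $\mathcal Y$ be finite, with $|\mathcal Y|\ge2$ and counting measure. The *price of locality* is
$$\rho_r(q)=\sup_{p:\,V>0}\ n_r(p,q)\,V.$$
By Remark 9(a), it is the largest factor by which locality increases the sample size, up to constants. Let
$$\tau_r=\min_{M\text{ of step size }r}\ \sup_{t:\mathcal Y\to\mathbb R}\ \frac{\operatorname{Var}_Q(t)}{\mathcal E_M(t)},$$
with $t$ nonconstant. This is the relaxation time of the fastest mixing chain (Boyd et al., 2004).

**Corollary 13.** For every $1$-Lipschitz $t:\mathcal Y\to\mathbb R$,
$$c\max\left\{\frac{\tau_{5r}}{\log|\mathcal Y|},\ \frac{\operatorname{Var}_Q(t)}{r^2}\right\}\le\rho_r(q)\le C\tau_r.$$
The lower bounds are attained by $p$ independent of $x$ with arbitrarily small $V$. For uniform $q$ and the graph metric, the orders are as follows.

| Responses | Neighbors | Order of $\rho_1(q)$ |
|---|---|---|
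| $\{1,\dots,K\}^d$ | cyclic shift of one coordinate | $dK^2$ |
| $S_m$ | consecutive elements of a cyclic ordering | $(m!)^2$ |
| $S_m$ | adjacent transpositions | $m^3$ |
| $S_m$ | all transpositions | $m$ |

The second row includes the Steinhaus–Johnson–Trotter ordering used by Matteucci and Kalinke (2026). No choice of kernel or calibration removes its factorial price.

The gain from changing the neighborhoods does not require knowledge of $p$. With adjacent transpositions, a single Metropolis CKSD test succeeds against every $x$-independent $p$ with $1/2\le p/q\le2$ once $n\ge Cm^{7/2}\sqrt{m!}/V$ (Appendix A.6).

## A PROOFS

### A.1 Proof of Lemma 6

(a) Put $R=\tilde q/q$, with $\tilde q$ normalized. Under $H_0$, the accepted triples $(X,Y,Y')$ have subprobability law $\min\{R(x,y),R(x,y')\}\,d\Gamma_M$, which is symmetric. Hence the $\Psi_i$ are independent and symmetric about zero. The wild bootstrap is then a randomization test of level $0.05$.

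(b) Let $\bar\Psi=\mathbb E\Psi_1$ and $\sigma=\|\Sigma\|_{\rm op}$, and put
$$U=\sum_{i\ne j}\langle\Psi_i,\Psi_j\rangle,\qquad U_2=\sum_{i\ne j}\langle\Psi_i,\Psi_j\rangle^2.$$
Sign changes do not affect the diagonal terms of $\|\sum_i\Psi_i\|^2$. By Chebyshev's inequality over the signs, the test rejects whenever $U>0$ and $U^2\ge40U_2$. Since $\mathbb E\langle\Psi_1,\Psi_2\rangle^2=\operatorname{tr}\Sigma^2\le J\sigma^2$,
$$\mathbb EU=n(n-1)\|\bar\Psi\|^2,\qquad\operatorname{Var}U\le2n^2J\sigma^2+4n^3\sigma\|\bar\Psi\|^2,\qquad\mathbb EU_2\le n^2J\sigma^2.$$
The hypothesis forces $n\ge2$, because $\|\bar\Psi\|^2\le\sigma$. For large $C$, it makes $\operatorname{Var}U$ and $\mathbb EU_2$ arbitrarily small fractions of $(\mathbb EU)^2$. The inequalities of Chebyshev and Markov give the claim.

(c) The accepted triples now have law $g^2\alpha\,d\Gamma_M$, where
$$\alpha=\frac{\min\{e^{\xi(x,y)},e^{\xi(x,y')}\}}{\int p(x,\cdot)e^{\xi(x,\cdot)}d\nu}\in[e^{-2},e^2]$$
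is symmetric. Symmetrizing in $(y,y')$ gives both formulas with $\zeta=\alpha(g^2+g'^2)/2$. ∎

### A.2 Proof of Theorem 7

For (ii), Lemma 6(c) with $h=h_0$ gives
$$\mathbb E\Psi_1=\Sigma\ge\frac{e^{-2}}2\int\frac{(g^2-g'^2)^2}{g^2+g'^2}\,d\Gamma_M\ge e^{-2}\mathcal E_M(g),$$
and Lemma 6(a,b) applies. The test is $r$-local when $M$ has step size $r$, so $n_r\le C/I_r$.

We now prove (i), which implies the lower bound on $n_r$. We use three known devices:

- duality for fastest mixing chains (Roch, 2005; Olesker-Taylor and Zanetti, 2022);
- a smooth prior that absorbs small shifts (Gill and Levit, 1995);
- randomization over fine covariate cells (Barber, 2020; see also Shah and Peters, 2020).

The new step is the labeling in Lemma A.1.

Let $\mu(dx,dy)=P_X(dx)Q_x(dy)$. Fix a countable Borel partition of unity $(\chi_k)$ on $\mathcal Y$. We require that each $U_k=\{\chi_k>0\}$ has diameter at most $r/2$ and that each point lies in finitely many $U_k$. By separability, the indicators of a suitable partition qualify. Put
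$$N_k=\{y:\operatorname{dist}(y,U_k)\le r\},\qquad\text{so that}\qquad\operatorname{diam}N_k\le5r/2.$$
Claim (i) is trivial if $I_{5r}=1$, so fix $D$ with $I_{5r}<D<1$.

**Lemma A.1 (Labeling).** There are a countable set $\mathcal A$ of labels, numbers $(u_a)_{a\in\mathcal A}$, measurable maps $a_k:\mathcal X\to\mathcal A$, a Borel set $\mathcal R\subseteq\mathcal X\times\mathcal Y$, and measurable functions $s:\mathcal R\to(0,1/4]$ and $v:\mathcal R\to\mathbb R$ with the following properties. Write
$$u(x,y)=\sum_k\chi_k(y)\,u_{a_k(x)},\qquad L(x,y)=\{a_k(x):y\in N_k\}.$$

(a) On $\mathcal R$, the set $L$ is finite, and
$$|u-f|\le14s,\qquad|v-f|\le14s,\qquad\sum_{a\in L}(u_a-v)^2\le Cs^2.$$

(b) $\int_{\mathcal R}s^2g^2d\mu\le2D$ and $\int_{\mathcal R^c}(g^2+e^u)\,d\mu\le CD$.

(c) $|u_{a_k(x)}|\le\|f\|_\infty+1/4$. If $\|f\|_\infty\le\delta$ and $D\le\delta^2$ for some $\delta\le c$, then $\mu(\mathcal R)=1$ and $s\le C\delta$.

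*Proof.* **Scales.** On $(\mathcal X\times\mathcal Y)^2$, consider the cost
$$\big(g(x,y)-g(x',y')\big)^2\,\mathbf 1\{x=x',\ \operatorname{dist}(y,y')\le5r\}.$$
Take any coupling of $\mu$ with itself and symmetrize it. The part outside the set in the indicator has equal marginals, so it can be replaced by a measure on the diagonal. The result has the same cost and disintegrates into a reversible chain of step size $5r$. Every coupling thus has cost at most $2I_{5r}$.

Theorem B.1 gives a Borel $w\ge0$ with $\int w\,d\mu\le D$ and
$$\big(g(x,y)-g(x,y')\big)^2\le w(x,y)+w(x,y')\quad\text{whenever }\operatorname{dist}(y,y')\le5r.\tag{A.1}$$
Truncate $w$ at $(\sup g-\inf g)^2$ and then add $Dg^2$. This preserves (A.1), and now $\int w\,d\mu\le2D$. Put $s=\sqrt w/g\ge\sqrt D$.

Call a point *good* if $s\le1/4$. Its *level* is the integer $j$ with $2^{-j-1}<s\le2^{-j}$, and its *type* is $(j,\lfloor2^jf\rfloor)$. Only finitely many levels occur.

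Take two good points with the same $x$, at distance at most $5r$, with levels $j$ and $j'$. By (A.1), $|g-g'|\le sg+s'g'$. Hence $g(1-s)\le g'(1+s')$, and likewise with the points exchanged. Taking logarithms gives
$$|f-f'|\le6\cdot2^{-\min(j,j')}.\tag{A.2}$$

**Labels.** Fix $x$ and $k$. Among the types that occupy a subset of $N_k$ of positive $\nu$-measure, let $a_k(x)$ be one of highest level, breaking ties by a fixed enumeration. We call the points of that type in $N_k$ the *witnesses* of $k$. If there is no such type, set $a_k(x)=*$. These maps are measurable by Fubini's theorem. Define
$$u_{(j,i)}=i\,2^{-j},\qquad u_*=\log\max\{D,\inf g^2\}.$$
At a witness of a label $a$ of level $j$, we have $0\le f-u_a<2^{-j}$.

Let $\mathcal R$ consist of the good points $(x,y)$ whose type has positive $\nu$-measure in every $N_k$ that contains $y$. For each $x$, the remaining good points lie in a countable union of $\nu$-null sets.

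**Proof of (a).** Let $(x,y)\in\mathcal R$ have level $j_0$. Every label in $L$ is a type of level at least $j_0$. If $y\in N_k$, the witnesses of $k$ lie within $5r/2$ of $y$. Any two such witnesses therefore lie within $5r$ of each other. For $a,a'\in L$ of levels $j,j'$, (A.2) gives
$$|u_a-u_{a'}|\le7\cdot2^{-\min(j,j')},\qquad|u_a-f(x,y)|\le7\cdot2^{-j_0}\le14s.$$
Labels of level $j$ have distinct values in $2^{-j}\mathbb Z$, so $L$ contains at most eight labels of each level. Let $v$ be the smallest value of a label of highest level in $L$. Then
$$\sum_{a\in L}(u_a-v)^2\le8\cdot49\sum_{j\ge j_0}4^{-j}\le Cs^2.$$
Both $u$ and $v$ are convex combinations of $(u_a)_{a\in L}$, which gives the other two bounds.

**Proof of (b).** The first bound follows from $s^2g^2=w$. At a point $(x,y)$ that is not good, $g\le4\sqrt w$. Suppose $\chi_k(y)>0$ and $k$ has a witness, at which $g$ takes the value $g_k$. By (A.1), $g_k\le g+\sqrt w+g_k/4$, and so
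$$e^{u_{a_k(x)}}\le g_k^2\le45\,w(x,y).$$
Also $e^{u_*}\le D+16w(x,y)$. Hence $g^2+e^u\le61w+D$ at all such points. Integrating gives the second bound.

**Proof of (c).** The first claim follows from the witnesses and from $\inf f\le u_*\le0$. Under the extra hypotheses, the truncation of $w$ gives $s\le C\delta$ everywhere, so all points are good. ∎

**An experiment with one observation.** Let $\kappa(z)=\frac43\cos^4(\pi z/2)$ on $[-1,1]$ and zero elsewhere. Let $\Pi$ be the law of independent variables $(\omega_a)_{a\in\mathcal A}$ with density $\kappa$, and put
$$\xi_\omega(x,y)=\eta\sum_k\chi_k(y)\,\omega_{a_k(x)}\in[-\eta,\eta].$$
For $\lambda,\lambda'\in[-1,1]$, define the experiment $\mathsf E(\lambda,\lambda')$ as follows. Draw $X\sim P_X$. Given $X=x$, draw $(Y,\omega)$ from the law proportional to
$$q\,\exp(\lambda'f+\lambda u+\xi_\omega)\,\nu(dy)\,\Pi(d\omega).\tag{A.3}$$
At this covariate, present the test with the function $q\exp(\lambda u+\xi_\omega)$.

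We only use $(\lambda,\lambda')=(0,1)$, $(1,0)$, or bounded $f$. In these cases, Lemma A.1 shows that (A.3) has finite mass for almost all $x$. On the exceptional null set we use $q$ as the model. The parameters $\lambda,\lambda'$ may depend measurably on $x$.

**Realization by conditional models.** By locality, the rejection probability is well defined when $n$ distinct covariates are each presented with their own function. We claim that its expectation over $n$ independent copies of $\mathsf E(\lambda,\lambda')$ is a limit of averages of rejection probabilities under actual models.

Partition $\mathcal X$ into $N$ cells of mass $1/N$, and attach an independent uniform variable to each cell. By the randomization lemma for probability kernels, there is a measurable function of $x$ and a uniform variable that has the law of $\omega$ given $X=x$. Apply it to $x$ and the variable of its cell, and call the result $\omega(x)$.

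For each realization of the uniform variables, $\xi(x,y)=\xi_{\omega(x)}(x,y)$ is measurable and bounded by $\eta$. Take the model $q\exp(\lambda u+\xi)$, and generate responses from its tilt by $e^{\lambda'f}$. With probability at least $1-n^2/N$, the covariates lie in distinct cells. Given such covariates, the pairs $(Y_i,\omega(X_i))$ are independent with the laws (A.3). Letting $N\to\infty$ proves the claim.

In particular, the test rejects under $\mathsf E(0,1)$ with probability at least its worst power. Under $\mathsf E(1,0)$, it rejects with probability at most its worst type I error.

**What the test sees.** For $(x,y)\in\mathcal R$, define vectors indexed by $L=L(x,y)$:
$$\Delta_a=(u_a-v)/\eta,\qquad z_a=\omega_a+\lambda\Delta_a.$$
If $U_k$ meets $B(y,r)$, then $y\in N_k$. Since $\sum_k\chi_k=1$, it follows that
$$\lambda u(x,\cdot)+\xi_\omega(x,\cdot)=\lambda v(x,y)+\xi_z(x,\cdot)\quad\text{on }B(y,r).$$
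The presented function is thus proportional to $qe^{\xi_z}$ on that ball.

Define the *record* of an observation as $(x,y,z)$ on $\mathcal R$, and as $(x,y,\omega,\lambda)$ off $\mathcal R$. The rejection probability is one and the same function of the $n$ records in every experiment. On $\mathcal R$, the measure (A.3) gives $(y,z)$ the unnormalized density
$$q\,\exp(\lambda'f+\lambda v+\xi_z)\,\kappa_L(z-\lambda\Delta),\qquad\kappa_L(z)=\prod_{a\in L}\kappa(z_a).\tag{A.4}$$

**Hellinger bound.** Let $A_1$ and $A_0$ be the densities (A.4) for $\mathsf E(0,1)$ and $\mathsf E(1,0)$. On their supports, $\xi_z(x,y)\le\eta+|u-v|\le8$. Since $\sqrt\kappa$ has a square-integrable derivative, subadditivity and Lemma A.1(a) give
$$H^2\big(\kappa_L,\kappa_L(\cdot-\Delta)\big)\le C\|\Delta\|^2\le Cs^2/\eta^2.$$
Therefore, on $\mathcal R$,
$$\int\big(\sqrt{A_1}-\sqrt{A_0}\big)^2dz\le2e^8p\Big[H^2\big(\kappa_L,\kappa_L(\cdot-\Delta)\big)+\big(1-e^{(v-f)/2}\big)^2\Big]\le\frac{Cps^2}{\eta^2}.$$
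Off $\mathcal R$, bound the contribution by the sum of the two masses, whose density in $y$ is at most $e\,q(g^2+e^u)$. By Lemma A.1(b), integration over $y$ and $x$ gives a total of at most $CD/\eta^2$.

It remains to normalize. For each $x$, the measure (A.3) of $\mathsf E(0,1)$ has mass at least $e^{-1}$. The inequality
$$\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|,$$
applied to root densities, shows that normalization increases $H^2$ by a factor of at most $4e$.

The two laws of one record therefore satisfy $H^2\le CD/\eta^2$. The laws of $n$ records are within $C\sqrt{nD}/\eta$ in total variation. Letting $D\downarrow I_{5r}$ proves (i). ∎

### A.3 Proof of Theorem 10

Constants in this proof may depend on $(d,\beta)$.

**Upper bound.** Assume $\mathcal E_r(t)>0$. Choose an $x$-independent chain $M$ of step size $r$ with $E:=\mathcal E_M(t)\ge\mathcal E_r(t)/2$.

Let $e_1,\dots,e_J$ be an orthonormal basis of the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on a regular grid, and let $\mathsf P$ be the projection onto their span. For any fixed $c_0>0$, Taylor's theorem gives $\|\theta-\mathsf P\theta\|_2\le c_0\varepsilon$ on the Hölder ball, with $J\asymp\varepsilon^{-d/\beta}$. Set
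$$h_j(x,y,y')=e_j(x)\,\big(t(y)-t(y')\big)/\sqrt E.$$

Apply Lemma 6(c) with $p\propto qe^{\theta t}$. Here $e^{-4}\le\zeta\le e^4$, so $\|\Sigma\|_{\rm op}\le C$. Moreover, $h_0=\tanh\big(\theta(x)(t(y)-t(y'))/2\big)$. Hence $\mathbb E\Psi_1$ is the coefficient vector of $\sqrt E\,\mathsf P(\gamma\theta)$ for a function $\gamma$ on $\mathcal X$ with $c\le\gamma\le C$. For small $c_0$,
$$\|\mathsf P(\gamma\theta)\|_2\ge\frac{\langle\gamma\theta,\mathsf P\theta\rangle}{\|\theta\|_2}\ge c\|\theta\|_2-C\|\theta-\mathsf P\theta\|_2\ge c\varepsilon/2.$$
By Lemma 6(a,b), the test succeeds once $nE\varepsilon^2\ge C\sqrt J$.

**Lower bound.** Take $p\propto qe^{\varepsilon t}$. For small $\varepsilon$, we have $\|f\|_\infty\le2\varepsilon$ and $I_{5r}\le\varepsilon^2\mathcal E_{5r}(t)\le2\varepsilon^2$. Fix $D\in(\varepsilon^2\mathcal E_{5r}(t),4\varepsilon^2]$.

The proof of Lemma A.1 does not use atomlessness, so we may apply it with a one-point covariate space. All its objects are then independent of $x$, and
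$$\mu(\mathcal R)=1,\qquad\mathbb E_Qs^2\le CD,\qquad\mathbb E_Qs^4\le C\varepsilon^2D.$$

Use the experiments $\mathsf E(-\lambda,\lambda)$ with noise size $\eta=1/2$. Their models are admissible, because $|\xi_\omega-\lambda u|\le1$. Their tilt is $e^{\lambda\varepsilon t}$, and $\lambda=0$ is a null. By (A.4), the record has conditional density
$$F_\lambda(y,z)=Z_\lambda^{-1}\,q\,e^{\lambda(f-v)+\xi_z}\,\kappa_L(z+\lambda\Delta),\qquad Z_\lambda=\iint q\,e^{\lambda(f-u)+\xi_\omega}\,d\nu\,d\Pi.$$
With $\ell=\kappa'/\kappa$ and $\omega=z+\lambda\Delta$, the first two derivatives of $\log F_\lambda$ in $\lambda$ are
$$S=f-v+\sum_{a\in L}\Delta_a\ell(\omega_a)-(\log Z_\lambda)',\qquad S'=\sum_{a\in L}\Delta_a^2\ell'(\omega_a)-(\log Z_\lambda)''.$$

We bound their moments using three facts.

- The law of $(Y,\omega)$ has bounded density with respect to $Q\otimes\Pi$.
- Under $\Pi$, the $\ell(\omega_a)$ are independent and centered, with $\mathbb E\ell^4+\mathbb E\ell'^2<\infty$.
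- The two derivatives of $\log Z_\lambda$ are the mean and variance of $f-u$.

Together with Lemma A.1(a), these give, uniformly in $|\lambda|\le1$,
$$\mathbb E_\lambda S^2\le CD,\qquad\mathbb E_\lambda[S^4+S'^2]\le C\varepsilon^2D.$$

As functions of $\lambda$, both $F_\lambda^{1/4}$ and $(F_\lambda^{1/2})'$ are absolutely continuous, by the choice of $\kappa$. On the support,
$$(F^{1/2})'=\tfrac12F^{1/2}S,\qquad(F^{1/2})''=F^{1/2}\big(\tfrac14S^2+\tfrac12S'\big),\qquad(F^{1/4})'=\tfrac14F^{1/4}S.$$
For $b\in[0,1]$, put $\bar F_b=(F_b+F_{-b})/2$. Pointwise,
$$0\le\bar F_b^{1/2}-\tfrac12\big(F_b^{1/2}+F_{-b}^{1/2}\big)\le\tfrac12\big(F_b^{1/4}-F_{-b}^{1/4}\big)^2.$$
Taylor's formula and Minkowski's inequality now yield
$$H^2(F_b,F_{-b})\le CD,\qquad H(\bar F_b,F_0)\le C\sup_\lambda\Big(\|(F^{1/2}_\lambda)''\|_2+\|(F^{1/4}_\lambda)'\|_4^2\Big)\le C\varepsilon\sqrt D.\tag{A.5}$$

We finish with a mixture over signs (Ingster and Suslina, 2003). Divide $[0,1]^d$ into $J=\lfloor c\varepsilon^{-1/\beta}\rfloor^d\le\varepsilon^{-4}$ equal cubes, and let $j(x)$ index the cube of $x$. Let $b(x)\in[0,1]$ consist of a rescaled copy of a fixed smooth bump inside each cube. For $\sigma\in\{\pm1\}^J$, the function $\theta_\sigma(x)=\varepsilon\sigma_{j(x)}b(x)$ lies in the Hölder ball and has $L^2$ norm at least $c\varepsilon$.

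Its record law is $A_\sigma=P_X(dx)F_{\sigma_{j(x)}b(x)}$. With $\bar A=P_X(dx)\bar F_{b(x)}$, we have
$$\frac{dA_\sigma}{d\bar A}=1+\sigma_{j(x)}\vartheta,\qquad\vartheta=\frac{F_b-F_{-b}}{F_b+F_{-b}}.$$
The function $\vartheta$ has conditional mean zero given $x$. By (A.5), the integral $k_j$ of $\vartheta^2\,d\bar A$ over cube $j$ is at most $CD/J$. For independent uniform $\sigma,\sigma'$,
$$1+\chi^2\big(\mathbb E_\sigma A_\sigma^n\,\|\,\bar A^n\big)=\mathbb E\Big(1+\sum_j\sigma_j\sigma_j'k_j\Big)^n\le\prod_j\cosh(nk_j)\le e^{Cn^2D^2/J}.$$
Also $\mathrm{TV}\big(\bar A^n,(P_X\otimes F_0)^n\big)\le C\varepsilon\sqrt{nD}$ by (A.5).

If $nD\le c\sqrt J$ with $c$ small, both distances are small, because $\sqrt J\le\varepsilon^{-2}$. By the realization argument of Appendix A.2, no $r$-local test then succeeds. Letting $D\downarrow\varepsilon^2\mathcal E_{5r}(t)$ and rescaling $\varepsilon$ by a constant proves the claim. ∎

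### A.4 Proof of Lemma 11

Accept unless every point of $\mathcal Y$ has been observed. If all have been, the local ratios determine $\tilde q$ up to a constant. In that case, normalize $\tilde q$ and $\tilde qg^2$, and reject if the sample likelihood ratio of the latter to the former is at least $20$. Markov's inequality gives the level.

Under $p^\xi$, some point is missed with probability at most $|\mathcal Y|\exp(-ne^{-2}\min p)$. The squared Hellinger affinity of $p^\xi$ and $q^\xi$ is
$$1-\frac{\inf_b\int(g-b)^2e^\xi\,dQ}{\int g^2e^\xi\,dQ}\le1-e^{-2}V.$$
The likelihood ratio is thus below $20$ with probability at most $\sqrt{20}\,(1-e^{-2}V)^{n/2}$. At the stated sample size, both probabilities are at most $0.025$. ∎

### A.5 Proof of Corollary 12

**Lower bound.** A derivative-based test is $r$-local for every $r>0$. For small $r$, choose the partition of unity in Appendix A.2 to be smooth, with $\sum_k|\nabla\chi_k|\le C_{\mathcal Y}/r$.

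By Lemma A.1(c), the null and alternative models in that proof have the form $q\exp(\sum_kb_k(x)\chi_k)$ with $|b_k|\le9/4$. They satisfy the score bound if $r=5C_{\mathcal Y}/\Lambda$ and $\Lambda$ is large.

For $\operatorname{dist}(y,y')\le R$, Taylor's formula gives $|g(y)-g(y')|\le R|\nabla g(y)|+C_gR^2$. Since $\mathbb E_Q|\nabla g|^2=F/4$, we get $I_R\le R^2F$ for small $R$. Theorem 7(i) now requires $n\ge c_{\mathcal Y}\Lambda^2/F$.

**Upper bound.** We use a betting test, as in Martinez-Taboada and Ramdas (2025). Let
$$G=-\operatorname{div}(\tilde q\nabla f)/\tilde q=-\operatorname{div}\nabla f-\langle\nabla f,\nabla\log\tilde q\rangle.$$
Then $|G|\le C_f+\Lambda\|\nabla f\|_\infty$, and $\mathbb EG=0$ under $H_0$. Under an alternative, integration by parts gives $\mathbb EG=\mathbb E|\nabla f|^2\ge e^{-2}F$. Also $\mathbb EG^2\le3e^2\Lambda^2F$ for large $\Lambda$.

Set $b=e^{-4}/(12\Lambda^2)$, so that $|bG|\le1/2$ for large $\Lambda$. Reject if $\prod_i(1+bG_i)\ge20$. The level is $0.05$ by Markov's inequality. Under an alternative,
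$$\mathbb E(1+bG)^{-1}\le1-b\,\mathbb EG+2b^2\,\mathbb EG^2\le1-cF/\Lambda^2.$$
The type II error is therefore at most $20\exp(-cnF/\Lambda^2)$. ∎

### A.6 Proof of Corollary 13

**General bounds.** Applying the fastest chain at each $x$ gives $I_r\ge V/\tau_r$, so $\rho_r\le C\tau_r$ by Theorem 7.

Conversely, let $t$ be nonconstant and take $g\propto1+\delta t$ with $\delta>0$ arbitrarily small. Then $I_{5r}/V=\mathcal E_{5r}(t)/\operatorname{Var}_Q(t)$, and so
$$\rho_r\ge c\operatorname{Var}_Q(t)/\mathcal E_{5r}(t).$$
For $1$-Lipschitz $t$, we have $\mathcal E_{5r}(t)\le25r^2/2$. This gives the second lower bound.

For the first, we use dimension reduction in the manner of Olesker-Taylor and Zanetti (2022). Consider centered Gaussian vectors $T\in\mathbb R^{\mathcal Y}$ with $\sum_yq(y)T(y)=0$ and $\mathbb E\operatorname{Var}_Q(T)=1$. The quantity $\mathbb E\,\mathcal E_M(T)$ is bilinear in the ($x$-independent) chain and the covariance of $T$, and both range over compact convex sets. By the minimax theorem, some $T$ satisfies $\mathbb E\,\mathcal E_M(T)\le1/\tau_{5r}$ for every $M$ of step size $5r$.

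Let $G$ be the maximum of $(T(y)-T(y'))^2/\mathbb E(T(y)-T(y'))^2$ over pairs with nonzero denominator. Then $\mathcal E_{5r}(T)\le G/\tau_{5r}$ and $\mathbb EG\le C\log|\mathcal Y|$. Hence some nonconstant realization $t$ satisfies
$$\mathcal E_{5r}(t)\le C\log|\mathcal Y|\,\operatorname{Var}_Q(t)/\tau_{5r}.$$

**The table.** In each row, it suffices to find a $1$-Lipschitz function whose variance has the order of the relaxation time of simple random walk.

- On a product of $d$ cycles of length $K$, the spectral gap is $(1-\cos(2\pi/K))/d$. The distance to a fixed point has variance of order $dK^2$. The second row is the case $d=1$, $K=m!$.
- For adjacent transpositions, the gap has order $m^{-3}$ by Theorem B.2. The number of inversions has variance $m(m-1)(2m+5)/72$.
- For all transpositions, the gap has order $m^{-1}$ by Theorem B.2. The count $\#\{i\le m/2:\sigma_i\le m/2\}$ is hypergeometric, with variance of order $m$.

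**Unknown $p$.** Let $M$ be simple random walk by adjacent transpositions. Its graph has $J=(m-1)m!/2$ edges. Take as $h_1,\dots,h_J$ the signed edge indicators, normalized in $L^2(\Gamma_M)$.

For $x$-independent $p$ with $1/2\le p/q\le2$, we have $\zeta\asymp1$ and $h_0=\langle b,h\rangle$ for a vector $b$ with $\|b\|^2\asymp\mathcal E_M(g)$. Lemma 6(c) gives $\|\Sigma\|_{\rm op}\le C$ and $\langle b,\mathbb E\Psi_1\rangle\ge c\|b\|^2$. Thus $\|\mathbb E\Psi_1\|^2\ge c\,\mathcal E_M(g)\ge cV/m^3$, and Lemma 6(b) gives the sample size stated in Section 4.2. ∎

## B EXTERNAL RESULTS

**Theorem B.1** (Kellerer's duality; Beiglböck and Schachermayer, 2011, Corollary 3.3 of the arXiv version, with two marginals). Let $\mu$ be a Borel probability measure on a Polish space $\mathcal Z$, and let $k:\mathcal Z^2\to[0,\infty]$ be Borel and symmetric. Suppose $\int k\,d\gamma\le2I$ for every coupling $\gamma$ of $\mu$ with itself. Then, for every $D>I$, there is a Borel $w:\mathcal Z\to[0,\infty]$ with $\int w\,d\mu<D$ and $k(z,z')\le w(z)+w(z')$ for all $z,z'$.

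**Theorem B.2** (Caputo et al., 2010). Consider the random walk on $S_m$ that applies the transposition of a uniformly chosen edge of a connected graph on $m$ vertices. Its spectral gap equals that of the induced walk of a single item. In particular, the gap is $2(1-\cos(\pi/m))/(m-1)$ for the path and $2/(m-1)$ for the complete graph.
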